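# Optimal Random Features for Two-Layer Networks: a Sharp Threshold at Twice the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random features (RF) model draws its $N$ first-layer weights independently from a single law. We optimize over this law, which may depend on the target, in three settings with $d$-dimensional covariates:

1. Gaussian covariates and a quadratic target;
2. Classification of a mixture of two centered Gaussians;
3. Gaussian covariates and a teacher network with $d$ orthonormal neurons.

In setting (1), Gaussian weights are known to leave a positive risk at every finite ratio $N/d$. We prove that, for quadratic activations and a positive definite target, the best law has zero risk if and only if $N\ge 2d-1$. For every quadratic target, the best almost sure risk of $2n$ random features equals the risk of the best neural tangent model with $n$ neurons. An analogous threshold holds in setting (2). In setting (3) with activation $u^k$, the critical width is exactly $2\lfloor k/2\rfloor(d-1)+1$. For non-polynomial activations, no finite ratio $N/d$ suffices.

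## 1 Introduction

Let $x\sim\mathsf N(0,I_d)$, let $f_*$ be a square integrable target, and let $\sigma$ be a continuous activation of polynomial growth. For first-layer weights $W=(w_1,\dots,w_N)$, training the second layer gives the risk
$$R_{\mathsf{RF},N}(f_*;W)=\min_{c,a}\ \mathbb E_x\Big\{\Big(f_*(x)-c-\sum_{i=1}^Na_i\sigma(\langle w_i,x\rangle)\Big)^2\Big\}.$$
The neural tangent risk $R_{\mathsf{NT},N}(f_*;W)$ is defined likewise, with the terms $\sigma'(\langle w_i,x\rangle)\langle a_i,x\rangle$, $a_i\in\mathbb R^d$. The best fully trained network has risk $R_{\mathsf{NN},N}(f_*)=\inf_WR_{\mathsf{RF},N}(f_*;W)$.

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM19] compared these risks for
$$f_*(x)=b_0+\langle x,Bx\rangle,\qquad B=B^{\mathsf T}.\tag{1}$$
For RF they took $w_i\sim\mathsf N(0,\Gamma)$ with $\operatorname{Tr}\Gamma=1$ and $\|\Gamma\|_{\rm op}=O(1/d)$. For quadratic activations and $N/d\to\rho$, they obtained
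$$\frac{R_{\mathsf{RF},N}(f_*;W)}{\operatorname{Var}(f_*)}=1-\frac{\rho d\,\langle B,\Gamma\rangle^2}{\|B\|_F^2\,(1+\rho d\|\Gamma\|_F^2)}+o_{\mathbb P}(1).\tag{2}$$
For $B\succeq0$ they then tuned the law to the target, taking $\Gamma\propto B$. The risk remains positive at every finite $\rho$, although a trained network fits $f_*$ with $d$ neurons.

This last gap cannot be blamed on ignorance of the target. Two restrictions remain: the weights are Gaussian, and they are i.i.d. Removing the first leaves a natural question.

> *How wide must a random features model be when its weight distribution is the best possible one?*

We measure performance on average and almost surely:
$$R^{\rm avg}_N(f_*)=\inf_\mu\ \mathbb E_{W\sim\mu^{\otimes N}}R_{\mathsf{RF},N}(f_*;W),\qquad R^{\rm as}_N(f_*)=\inf_\mu\ \operatorname*{ess\,sup}_{W\sim\mu^{\otimes N}}R_{\mathsf{RF},N}(f_*;W).$$
The infima run over all probability measures on $\mathbb R^d$. Clearly $R_{\mathsf{NN},N}\le R^{\rm avg}_N\le R^{\rm as}_N$, and all three are nonincreasing in $N$.

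### 1.1 Summary of main results

Take $\sigma(u)=u^2$ and $B=I_d$. Isotropic Gaussian weights give normalized risk $1/(1+\rho)$. Resampling the neurons of the optimal network gives $e^{-\rho}$, and needs about $d\log d$ draws for an exact fit. Neither is optimal.

*Independence costs a factor of two.* For $B\succ0$, zero risk is achievable exactly when $N\ge2d-1$. It is achieved by an explicit law with the same second moment $\Gamma\propto B$ as the tuned Gaussian. For $\rho>2$, this law gives arbitrarily small normalized risk with second-layer weights whose mean square does not grow with $d$.

*The factor depends on the signature.* Suppose $B$ has $p$ positive and $q$ negative eigenvalues, with $p\ge q$. The critical width is $2p-1$ if $p>q$, and $2p$ if $p=q$. In the latter case independence costs nothing. More generally, we compute $R_N^{\rm as}$ for all $B$, $N$ and $d$, and find
$$R^{\rm as}_{2n}(f_*)=\min_W R_{\mathsf{NT},n}(f_*;W).$$

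*Below the threshold,* we give a lower bound on the average risk of every law. We also construct a law whose risk is at most the probability that a two-server queue is empty. For $B\succeq0$ the two bounds locate the optimal normalized risk within $0.08$. We do not determine its exact value in this range.

*Higher degrees* show a parity effect. For a teacher with $d$ orthonormal neurons and activation $u^k$, the factor two becomes $k$ when $k$ is even and $k-1$ when $k$ is odd. For non-polynomial activations it is infinite.

Quadratic targets are treated in Section 2, mixtures in Section 3 and higher degrees in Section 4. The proofs are in the appendices.

### 1.2 Further related work

Random features were introduced in [RR07]. Sampling from a target-dependent law underlies the Monte Carlo bounds of [Bar93]. Leverage-score sampling [Bac17] and derivative-based sampling [PZZ24] aim to reduce the number of features. Trained networks are modeled as i.i.d. samples from a learned law in [FDZ19, GMRM24]. The lower bounds of [YS19, GMMM21, HSSV21] rely on the features being chosen without knowledge of the target, so they do not constrain $R_N^{\rm avg}$. We know of no earlier determination of the critical width for the best target-dependent law.

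Our upper bounds borrow two ideas from coded computing. The first is to evaluate along a polynomial curve. MatDot codes [DFH+20] and Lagrange codes [YLR+19] use it to recover a degree-$k$ computation on $m$ blocks from any $k(m-1)+1$ workers. The matching converses concern exact recovery from the worst subset of workers.

The second idea is due to Jeong, Devulapalli, Cadambe and Calmon [JDCC21]. They showed that such converses can fail once an arbitrarily small error is allowed: clustering the evaluation points lowers the threshold for matrix products from $2m-1$ to $m$. This corresponds to our case $p=q$. We show that the signature determines exactly how much clustering can gain. Our converses hold for approximate recovery and on average.

Splitting a set of points into two groups, and multiplying linear forms that vanish on each, is a classical argument of Castelnuovo [ACGH85, Ch. III]. Lemma 1 is a metric and probabilistic version of it. The queueing formula in Appendix B.3 is also classical [Cro32].

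## 2 Main results: quadratic functions

In this section $f_*$ is given by (1), so that $\operatorname{Var}(f_*)=2\|B\|_F^2$. We write $B=B_+-B_-$ for the positive and negative parts, and $\lambda_1\ge\lambda_2\ge\cdots$ for ordered eigenvalues. A symmetric matrix $M$ has $n_+(M)$ positive and $n_-(M)$ negative eigenvalues. Define
$$N_*(M)=\max\{2n_+(M)-1,\ 2n_-(M)-1,\ \operatorname{rank}M\},\qquad \mathcal E_n(B)=2\sum_{j>n}\big(\lambda_j(B_+)^2+\lambda_j(B_-)^2\big).$$

### 2.1 Almost sure risk

**Theorem 1.** *Let $\sigma(u)=u^2$. For all $d$, $N$ and $B$,*
$$R_N^{\rm as}(f_*)=2\min\big\{\|B-M\|_F^2:\ M=M^{\mathsf T},\ N_*(M)\le N\big\}.\tag{3}$$
*In particular,*
$$R^{\rm as}_{2n}(f_*)=\min_WR_{\mathsf{NT},n}(f_*;W)=\mathcal E_n(B).\tag{4}$$

The risk $R_{\mathsf{NN},N}$ is given by (3) with the rank in place of $N_*$. Hence $R^{\rm as}_{2n}=R_{\mathsf{NN},n}$ when $B\succeq0$. At the other extreme, suppose the spectrum of $B$ is symmetric about zero. Then $R^{\rm as}_N=R^{\rm avg}_N=R_{\mathsf{NN},N}$ at every width, while the Gaussian formula (2) never falls below $1/2$.

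One extra neuron extends the upper bound to activations such as softplus and GELU.

**Proposition 1.** *If $\sigma$ is twice differentiable at $0$ and $\sigma''(0)\neq0$, then $R^{\rm avg}_{2n+1}(f_*)\le\mathcal E_n(B)$.*

### 2.2 Average risk

For $s\ge0$, let $u(s)\in(0,1]$ be the unique solution of $u=e^{-s(1+u)/2}$, and set
$$\underline\phi(s)=(1-s/2)_+^2,\qquad \overline\phi(s)=(2-s)_+\,\frac{u(s)}{1+u(s)}.$$
For $A\succeq0$ and either function $\phi$, define
$$\Psi_\phi(A,N)=2\min\Big\{\sum_{j=1}^d\lambda_j(A)^2\phi(s_j):\ s_j\ge0,\ \sum_js_j\le N\Big\}.$$
Here $s_j$ represents the mean number of neurons spent on the $j$-th eigendirection.

**Theorem 2.** *For every activation $\sigma$ and every even $N$,*
$$R_N^{\rm avg}(f_*)\ge\Psi_{\underline\phi}(B_+,N)+\Psi_{\underline\phi}(B_-,N).$$
*If $B\succeq0$, then for every law $\mu$ and every $t>0$,*
$$\mathbb P\big(R_{\mathsf{RF},N}(f_*;W)<\Psi_{\underline\phi}(B,N)-2t\|B\|_{\rm op}^2\big)\le e^{-2t^2/N}.$$

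The proof allows each neuron its own activation and bias, chosen after seeing $W$.

**Theorem 3.** *Let $\sigma(u)=u^2$ and $0\preceq B\preceq I_d$. As $N,d\to\infty$ with $N/d\to\rho\in(0,\infty)$,*
$$R_N^{\rm avg}(f_*)\le\Psi_{\overline\phi}(B,N)+o(d).$$

Numerically, $\sup_s(\overline\phi-\underline\phi)\approx0.079$. This bounds the asymptotic gap between Theorems 2 and 3 in normalized risk whenever $\|B\|_F^2\asymp d$.

The lower bound is exact about where the risk vanishes. For a probability measure $\nu$ on $\mathbb R$, put
$$\rho_c(\nu)=2\max\{\nu((0,\infty)),\ \nu((-\infty,0))\}.$$

**Corollary 1.** *(a) For $\sigma(u)=u^2$, we have $R_N^{\rm avg}(f_*)=0$ if and only if $N\ge N_*(B)$.*

*(b) Let $\sigma$ be as in Proposition 1. Suppose that $\|B\|_{\rm op}=O(1)$, that the empirical spectral distribution of $B$ converges weakly to $\nu$, and that $N/d\to\rho\in(0,\infty)$. If $\rho\ge\rho_c(\nu)$, then $R_N^{\rm avg}(f_*)/d\to0$. If $\rho<\rho_c(\nu)$, then $\liminf R_N^{\rm avg}(f_*)/d>0$.*

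### 2.3 An explicit law

The laws that prove Theorems 1 and 3 are ill-conditioned. For $B\succeq0$, the threshold $\rho=2$ survives a bound on the second-layer weights. Let $\theta$ be uniform on $(-\pi,\pi]$, and define
$$w=\Big(\frac{B}{\operatorname{Tr}B}\Big)^{1/2}z(\theta),\qquad z_j(\theta)=\cos(\omega_j\theta)+\sin(\omega_j\theta),\qquad \omega_j=j-\frac{d+1}2.\tag{5}$$

**Theorem 4.** *Let $\sigma(u)=u^2$ and $0\preceq B\preceq I_d$, with $B\ne0$. The law (5) has $\mathbb E\,ww^{\mathsf T}=B/\operatorname{Tr}B$. If $N\ge2d-1$, it gives $R_{\mathsf{RF},N}(f_*;W)=0$ almost surely. If $N/d\to\rho\in(2,\infty)$, then*
$$\lim_{\delta\downarrow0}\ \limsup_{d\to\infty}\ \frac1d\,\mathbb E_W\min_{c,a}\Big\{\Big\|f_*-c-\sum_ia_i\langle w_i,\cdot\rangle^2\Big\|_{L^2}^2+\delta\|a\|_2^2\Big\}=0.\tag{6}$$

Thus ridge regression reaches expected risk $\varepsilon d$ with $\mathbb E\|a\|_2^2/N\le C(\varepsilon,\rho)$ for large $d$. In particular, formula (2) does not extend to all laws with a given second moment.

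The table gives the limiting normalized risks for $B=I_d$.

| Model | Risk | $\rho=0.5$ | $\rho=1$ | $\rho=1.5$ | $\rho=2$ |
|---|---|---|---|---|---|
| RF, Gaussian law | $1/(1+\rho)$ | 0.667 | 0.500 | 0.400 | 0.333 |
| RF, resampled optimal network | $e^{-\rho}$ | 0.607 | 0.368 | 0.223 | 0.135 |
| RF, best law, at most | $\overline\phi(\rho)$ | 0.597 | 0.323 | 0.132 | 0 |
| RF, best law, at least | $(1-\rho/2)_+^2$ | 0.563 | 0.250 | 0.063 | 0 |
| NN | $(1-\rho)_+$ | 0.500 | 0 | 0 | 0 |

For $1\le\rho<2$, SGD drives the risk to zero [GMMM19, Theorem 3]. No i.i.d. model of the trained weights reproduces this at the same width, even after the second layer is refitted.

## 3 Main results: mixture of Gaussians

Let $y$ be uniform on $\{\pm1\}$ and $x\mid y\sim\mathsf N(0,\Sigma-y\Delta)$, with $\Sigma\succ0$. Put $\tilde\Delta=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. Define $R_N^{\rm avg}(\mathbb P_{\Sigma,\Delta})$ as before, with loss $\mathbb E\{(y-f(x))^2\}$. We assume:

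- **M1.** $\|\tilde\Delta\|_{\rm op}\le C/\sqrt d$.
- **M2.** The empirical spectral distribution of $\sqrt d\,\tilde\Delta$ converges weakly to $\nu$.

For $N\ge d$, the best quadratic network has limiting risk $R_\infty=2/(2+\int t^2\nu({\rm d}t))$ [GMMM19, Theorem 6].

**Theorem 5.** *Let $\sigma(u)=u^2$ and $N/d\to\rho\in(0,\infty)$, and assume M1 and M2. If $\rho\ge\rho_c(\nu)$, then $R_N^{\rm avg}(\mathbb P_{\Sigma,\Delta})\to R_\infty$. If $\rho<\rho_c(\nu)$, then $\liminf R_N^{\rm avg}(\mathbb P_{\Sigma,\Delta})>R_\infty$.*

The mixture simulated in [GMMM19] has $\rho_c=2$.

## 4 Main results: higher degrees

We return to $x\sim\mathsf N(0,I_d)$ and consider the teacher
$$f_*(x)=\sum_{j=1}^d\sigma(x_j),$$
for which $R_{\mathsf{NN},d}(f_*)=0$. Write $\hat\sigma_k=\mathbb E\{\sigma(G)\mathrm{He}_k(G)\}/\sqrt{k!}$ with $G\sim\mathsf N(0,1)$, and let $\kappa(k)=2\lfloor k/2\rfloor$.

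**Theorem 6.** *For all $\sigma$, $N$ and $d$,*
$$R_N^{\rm avg}(f_*)\ge d\sum_{k\ge2}\hat\sigma_k^2\Big(1-\frac{\lceil N/\kappa(k)\rceil}{d}\Big)_+^{\kappa(k)}.\tag{7}$$
*Moreover:*

*(a) If $\sigma(u)=u^k$ with $k\ge2$, then $R_N^{\rm avg}(f_*)=0$ if and only if $N\ge\kappa(k)(d-1)+1$. The same holds for $R_N^{\rm as}$.*

*(b) There is a finite $\rho$ such that $R^{\rm avg}_{\lceil\rho d\rceil}(f_*)/d\to0$ if and only if $\sigma$ is a polynomial.*

*(c) If $\sigma(u)=\max(u,0)$ and $N/d\to\rho$, then for an absolute constant $c>0$,*
$$\frac{c\,e^{-\rho}}{(1+\rho)^3}-o(1)\le\frac{R_N^{\rm avg}(f_*)}{\operatorname{Var}(f_*)}\le e^{-\rho}+o(1).$$

So cubic and quadratic activations have the same critical width $2d-1$. For ReLU, resampling the teacher is optimal up to a factor polynomial in $\rho$.

## Appendix A. Technical background

### A.1 Hermite polynomials

Let $V_k(W)=\operatorname{span}\{w_i^{\otimes k}:i\le N\}$. Distances between tensors are in Frobenius norm. For unit vectors $u,v$,
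$$\mathbb E\{\mathrm{He}_k(\langle u,x\rangle)\,\mathrm{He}_l(\langle v,x\rangle)\}=k!\,\delta_{kl}\,\langle u^{\otimes k},v^{\otimes k}\rangle.$$
The degree-$k$ Hermite component of a square integrable function of $\langle u,x\rangle$ is a multiple of $\mathrm{He}_k(\langle u,x\rangle)$. For the target (1), projecting on degree two therefore gives
$$R_{\mathsf{RF},N}(f_*;W)\ge2\operatorname{dist}(B,V_2(W))^2,\tag{8}$$
with equality when $\sigma(u)=u^2$. For the teacher of Section 4, projecting on all degrees $k\ge2$ gives
$$R_{\mathsf{RF},N}(f_*;W)\ge\sum_{k\ge2}\hat\sigma_k^2\operatorname{dist}\Big(\sum_je_j^{\otimes k},V_k(W)\Big)^2.\tag{9}$$

### A.2 Splitting and interpolation

**Lemma 1.** *Let $1\le\kappa\le k$, and divide $\kappa n$ i.i.d. weights into $\kappa$ groups of size $n$. Let $P_g$ be the orthogonal projection onto the complement of the span of group $g$, and let $S=\mathbb EP_1$. Then $0\preceq S\preceq I$ and $\operatorname{Tr}S\ge d-n$. For every tensor $T$ of order $k$,*
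$$\operatorname{dist}(T,V_k(W))\ge\big\|(P_1\otimes\cdots\otimes P_\kappa\otimes I^{\otimes(k-\kappa)})T\big\|_F,$$
*and the expected square of the right-hand side is $\langle T,(S^{\otimes\kappa}\otimes I^{\otimes(k-\kappa)})T\rangle$.*

*Proof.* Each $P_g$ has rank at least $d-n$. The displayed operator is an orthogonal projection. It annihilates every $w_i^{\otimes k}$, since $P_gw_i=0$ for the group $g$ that contains $i$. By independence, its expectation is $S^{\otimes\kappa}\otimes I^{\otimes(k-\kappa)}$. ∎

The next lemma is the clustering device of [JDCC21].

**Lemma 2.** *Fix $h_0,\dots,h_{N-1}\in\mathbb R$ and an integer $D$. There is a constant $C$ such that, for all $\eta\le1$ and all distinct $t_1,\dots,t_N\in[0,\eta]$, some $a\in\mathbb R^N$ satisfies*
$$\sum_ia_it_i^s=h_s\quad(0\le s<N),\qquad\Big|\sum_ia_it_i^s\Big|\le C\eta\quad(N\le s\le D).$$

*Proof.* The equations form an invertible Vandermonde system. Write $\prod_i(t-t_i)=t^N-\sum_{l<N}\beta_lt^l$, so that $|\beta_l|\le2^N\eta$. The moments $m_s=\sum_ia_it_i^s$ satisfy $m_{s+N}=\sum_{l<N}\beta_lm_{s+l}$. The bound follows by induction on $s$. ∎

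## Appendix B. Proofs for quadratic functions

### B.1 Almost sure risk: proofs of Theorem 1 and Proposition 1

**Step 1. Lower bound.** Write $N=2n+e$ with $e\in\{0,1\}$. Form $P_1,P_2$ from the first $2n$ weights as in Lemma 1. For $X\in V_2(W)$, the matrix $P_1XP_2$ has rank at most $e$. Therefore
$$\operatorname{dist}(B,V_2(W))\ge g(P_1,P_2):=\min_{\operatorname{rank}Z\le e}\|P_1BP_2-Z\|_F.$$
Choose $P$ in the support of the law of $P_1$. It is an orthogonal projection of rank at least $d-n$. Since $P_1,P_2$ are i.i.d., the pair $(P,P)$ lies in the support of their joint law. As $g$ is continuous, the essential supremum of the distance is at least $g(P,P)$.

By the Eckart–Young theorem, $g(P,P)=\|PBP-Z\|_F$ for a symmetric $Z$ of rank at most $e$. The quadratic form $B-PBP$ vanishes on the range of $P$, so $n_\pm(B-PBP)\le n$. Adding $Z$ raises at most one of these two numbers, by at most $e$. Thus $M=B-PBP+Z$ has $N_*(M)\le N$ and $\|B-M\|_F=g(P,P)$. With (8), this proves "$\ge$" in (3).

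**Step 2. Hankel matrices of given signature.** Let $p\ge q\ge0$ and $r=p+q\ge1$. We construct a matrix $H=(h_{l+l'})_{0\le l,l'<r}$ of signature $(p,q)$ such that $h_s=0$ for $s\ge\max(2p-1,r)$.

If $p=q$, take $h_{r-1}=1$ and all other $h_s=0$.

If $p>q$, take $h_s=1/(s+1)$ for $s\le2p-2$ and $h_s=0$ otherwise. Then
$$H=\begin{pmatrix}A&F\\F^{\mathsf T}&0\end{pmatrix},$$
where $A\succ0$ is the $p\times p$ Hilbert matrix. For $p\le l'<r$, column $l'$ has its last nonzero entry in row $2p-2-l'\ge0$. These rows are distinct, so $F$ has full column rank. The Schur complement $-F^{\mathsf T}A^{-1}F$ is negative definite, and $H$ has signature $(p,q)$.

**Step 3. Upper bound.** Let $M\neq0$ satisfy $N_*(M)\le N$; the case $M=0$ is trivial. Changing the signs of $B$ and $M$ if needed, assume that $M$ has signature $(p,q)$ with $p\ge q$. By Sylvester's law of inertia, $M=LHL^{\mathsf T}$ for some $L\in\mathbb R^{d\times r}$. Let
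$$w=L(1,t,\dots,t^{r-1})^{\mathsf T},\qquad t\sim\mathrm{Unif}[0,\eta].$$
Apply Lemma 2 to the first $N_*(M)$ samples. Almost surely, it gives $a$ with $\|\sum_ia_iw_iw_i^{\mathsf T}-M\|_F\le C\eta$, where $C$ is deterministic and independent of $\eta$. Letting $\eta\to0$ proves (3).

**Step 4. The neural tangent identity.** The NT model with $W\in\mathbb R^{d\times n}$ represents the quadratic forms $WA^{\mathsf T}+AW^{\mathsf T}$, $A\in\mathbb R^{d\times n}$. These are exactly the forms that vanish on $\operatorname{span}(W)^\perp$. The largest subspace on which a form $M$ vanishes has dimension $d-\max(n_+(M),n_-(M))$. Hence the union of the NT classes over $W$ is
$$\{M:n_\pm(M)\le n\}=\{M:N_*(M)\le2n\}.$$
For such $M$ and $j>n$, we have $\lambda_j(M)\le0\le\lambda_{d+1-j}(M)$. The Hoffman–Wielandt inequality then gives $2\|B-M\|_F^2\ge\mathcal E_n(B)$. Truncating $B_+$ and $B_-$ to rank $n$ attains equality. This proves (4). ∎

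*Proof of Proposition 1.* Let $M$ be this truncation. We may assume $M\ne0$, with signature $(p,q)$ and $q\le p\le n$. Put $r=p+q$. Take the Hankel matrix of signature $(p+1,q)$ from Step 2. It has $h_0=1$, and the Schur complement $H'$ of this entry has signature $(p,q)$. Write $M=LH'L^{\mathsf T}$ and set
$$v(t)=L(t-h_1,\dots,t^r-h_r)^{\mathsf T}.$$
Apply Lemma 2 to $2p+1$ uniform points in $[0,\eta]$. Because $r\le2p$, the moments $h_0,\dots,h_r$ are matched exactly. Hence
$$\sum_ia_iv(t_i)=0,\qquad X:=\sum_ia_iv(t_i)v(t_i)^{\mathsf T}=M+O(\eta).$$
Now use weights $w_i=\varepsilon v(t_i)$ and coefficients $2a_i/(\varepsilon^2\sigma''(0))$. In the Taylor expansion of the network, the constant term is absorbed by the offset and the linear term cancels. The remainder of $\sigma$ is $o(u^2)$ at zero and is bounded by $Cu^2(1+|u|)^C$. So, up to a constant, the network converges in $L^2$ to $\langle x,Xx\rangle$ as $\varepsilon\to0$.

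The risk never exceeds $\operatorname{Var}(f_*)$. By the reverse Fatou lemma, $R_{2n+1}^{\rm avg}\le2(\|B-M\|_F+C\eta)^2$. Let $\eta\to0$. ∎

### B.2 Lower bound: proofs of Theorem 2 and Corollary 1

Let $N=2n$ and suppose first that $B\succeq0$. By (8) and Lemma 1, $R_{\mathsf{RF},N}\ge2Y$, where $Y=\operatorname{Tr}(P_1BP_2B)$. In an eigenbasis of $B$,
$$\mathbb EY=\operatorname{Tr}(SBSB)=\sum_{j,l}\lambda_j\lambda_lS_{jl}^2\ge\sum_j\lambda_j^2S_{jj}^2.$$
The numbers $s_j=2(1-S_{jj})$ lie in $[0,2]$ and sum to at most $N$. Thus $2\mathbb EY\ge\Psi_{\underline\phi}(B,N)$.

Deleting one weight adds a projection of rank at most one to $P_1$ or $P_2$. This increases $Y$ by an amount in $[0,\|B\|_{\rm op}^2]$. Replacing a weight therefore changes $Y$ by at most $\|B\|_{\rm op}^2$, and McDiarmid's inequality gives the tail bound.

For general $B$, let $\Pi_\pm$ be the orthogonal projection onto the range of $B_\pm$. For $X\in V_2(W)$,
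$$\|B-X\|_F^2\ge\|B_+-\Pi_+X\Pi_+\|_F^2+\|B_-+\Pi_-X\Pi_-\|_F^2.$$
We have $\Pi_\pm X\Pi_\pm\in V_2(\Pi_\pm W)$, and the columns of $\Pi_\pm W$ are i.i.d. The semidefinite case applies to each term. ∎

*Proof of Corollary 1.* (a) Sufficiency follows from Theorem 1. If $N<\operatorname{rank}B$, then already $R_{\mathsf{NN},N}>0$. If $N\le2n_+(B)-2$, apply Theorem 2 at width $2n_+(B)-2$. Some positive eigenvalue receives $s_j<2$, so the bound is positive. The case of $n_-(B)$ is the same.

(b) Let $\rho\ge\rho_c$ and $n=\lfloor(N-1)/2\rfloor$. For any $\tau>0$, each of $B_\pm$ has at most $n+o(d)$ eigenvalues in $[\tau,\infty)$. Hence $\mathcal E_n(B)\le2\tau^2d+o(d)$, and Proposition 1 gives the claim.

Let $\rho<\rho_c$. There are $\tau>0$ and $\beta>\rho/2$ such that, for large $d$, one of $B_\pm$ has at least $m=\lceil\beta d\rceil$ eigenvalues above $\tau$. Apply Theorem 2 at the even width in $\{N,N+1\}$. By convexity of $\underline\phi$,
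$$R_N^{\rm avg}\ge2\tau^2m\Big(1-\frac{N+1}{2m}\Big)_+^2,$$
which is of order $d$. ∎

### B.3 The queueing law: proof of Theorem 3

Work in an eigenbasis of $B$, in any order, with eigenvalues $b_1,\dots,b_d$. Each weight will point almost along one basis vector. Surplus weights near $e_j$ will then be used to fit the later directions $e_{j+1},e_{j+2},\dots$

**Step 1. The law.** Put $K=2d$, $\tau_j=K^{-2j}$ and $\gamma_l=\sum_{m=1}^lK^{1-2m}$. Fix rates $s_j\in[0,2]$ with $\sum_js_j\le N$, and $\eta\in(0,1)$. With probability $s_j/N$, a weight receives label $j$ and equals
$$w=(\eta^{-\gamma_l}t^l)_{l=1}^d,\qquad t=\eta^{\tau_j}\xi,\qquad \xi\sim\mathrm{Unif}[1,2].$$
With the remaining probability, $w=0$.

Define $E_j(l)=l\tau_j-\gamma_l$. The increment $E_j(l)-E_j(l-1)=K^{-2j}-K^{1-2l}$ is at most $-(K-1)\tau_j$ for $l\le j$. It lies in $(0,\tau_j)$ for $l>j$. Consequently
$$E_j(l)>E_j(j)\qquad\text{for all }l\neq j.\tag{10}$$
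If $l<i\le j$, then $E_i(l)-E_i(i)\ge(2d-1)\tau_i$, while $E_i(j)-E_i(i)\le(d-1)\tau_i$. Together with (10), this gives
$$E_i(l)+E_i(l')>2E_i(j)\qquad\text{for all }l<i\le j\text{ and all }l'.\tag{11}$$

**Step 2. Recovering one direction.** Let $A_j$ be the number of weights with label $j$. Fix the labels and the almost surely distinct variables $\xi$. We claim that
$$A_i+\dots+A_j\ge2(j-i)+1\ \text{ for some }i\le j\quad\Longrightarrow\quad\lim_{\eta\to0}\operatorname{dist}(e_je_j^{\mathsf T},V_2(W))=0.\tag{12}$$
Choose $n=2(j-i)+1$ weights with labels in $[i,j]$. Their parameters $t_1,\dots,t_n$ lie in $[\eta^{\tau_i},2\eta^{\tau_j}]$ and are distinct for small $\eta$. Set
$$X=\sum_{m=1}^n\frac{\eta^{2\gamma_j}\,t_m^{-2i}}{\prod_{m'\ne m}(t_m-t_{m'})}\,w_mw_m^{\mathsf T}.$$
Up to a power of $\eta$, the entry $X_{ll'}$ is the divided difference of $t^{l+l'-2i}$ at these nodes. By the mean value theorem for divided differences,
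$$X_{ll'}=\eta^{2\gamma_j-\gamma_l-\gamma_{l'}}\binom{l+l'-2i}{2(j-i)}\,\bar t^{\;l+l'-2j}$$
for some $\bar t\in[\eta^{\tau_i},2\eta^{\tau_j}]$ depending on $l+l'$. The upper argument of the binomial coefficient may be negative. There are three cases.

- If $2i\le l+l'<2j$, the binomial coefficient vanishes.
- If $l+l'\ge2j$, then $|X_{ll'}|\le C\eta^{E_j(l)+E_j(l')-2E_j(j)}$. By (10) this tends to zero unless $l=l'=j$, and $X_{jj}=1$.
- If $l+l'<2i$, then $|X_{ll'}|\le C\eta^{E_i(l)+E_i(l')-2E_i(j)}$. One of $l,l'$ is smaller than $i$, so this tends to zero by (11).

This proves (12). Since the risk is bounded by $\operatorname{Var}(f_*)$, letting $\eta\to0$ gives
$$R_N^{\rm avg}(f_*)\le2\sum_jb_j^2\,\mathbb P(U_j),\qquad U_j=\{A_i+\dots+A_j\le2(j-i)\text{ for all }i\le j\}.\tag{13}$$

**Step 3. A queue with two servers.** Let $Z_1,Z_2,\dots$ be i.i.d. Poisson variables of mean $s<2$, and put
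$$Q=\sup_{m\ge1}\{Z_1+\dots+Z_m-2(m-1)\}.$$
This is finite almost surely. It satisfies $Q=Z_1+(Q'-2)_+$, where $Q'$ is a copy of $Q$ independent of $Z_1$. Write $p_l=\mathbb P(Q=l)$ and $G(z)=\mathbb Ez^Q$. For $|z|\le1$,
$$G(z)\big(z^2e^{s(1-z)}-1\big)=(z-1)\big(p_0(z+1)+p_1z\big).$$
Dividing by $z-1$ and letting $z\uparrow1$ gives $2p_0+p_1=2-s$. At $z=-u(s)$ the left-hand side vanishes, so $p_0(1-u(s))=p_1u(s)$. Hence $p_0=\overline\phi(s)$. By monotonicity in $s$, this also holds at $s=2$.

**Step 4. Passing to the limit.** Start from rates in $[0,2]$ that attain $\Psi_{\overline\phi}(B,N)$, and round them down to multiples of $1/L$. By uniform continuity of $\overline\phi$, the objective changes by at most $\varepsilon_Ld$, where $\varepsilon_L\to0$ as $L\to\infty$. Order the basis so that equal rates are consecutive.

Fix $m$. For all but at most $(2L+1)m$ indices $j$, the labels $j-m+1,\dots,j$ have the same rate. Their counts are within total variation distance $4m^2/N$ of independent Poisson variables. So $\mathbb P(U_j)\le\phi_m(s_j)+4m^2/N$, where $\phi_m(s)$ is the probability that the first $m$ terms in the supremum defining $Q$ are nonpositive.

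By Step 3, $\phi_m\downarrow\overline\phi$ at each of the finitely many rates. In (13), let $d\to\infty$, then $m\to\infty$, and then $L\to\infty$. ∎

### B.4 The explicit law: proof of Theorem 4

**Step 1. Exact fit.** We have
$$z_j(\theta)z_l(\theta)=\cos((j-l)\theta)+\sin((j+l-d-1)\theta),$$
so $\mathbb E\,zz^{\mathsf T}=I$. For $\alpha\in\mathbb R^N$ and $|l|<d$, put $\epsilon_l=\sum_i\alpha_ie^{\mathrm il\theta_i}-\mathbf 1_{l=0}$. The $(j,l)$ entry of $\sum_i\alpha_iz(\theta_i)z(\theta_i)^{\mathsf T}-I$ equals $\operatorname{Re}\epsilon_{j-l}+\operatorname{Im}\epsilon_{j+l-d-1}$. With $a=(\operatorname{Tr}B)\alpha$, it follows that
$$2\Big\|B-\sum_ia_iw_iw_i^{\mathsf T}\Big\|_F^2+\delta\|a\|_2^2\le4d\,\big(\|\epsilon\|_2^2+\delta d\|\alpha\|_2^2\big).\tag{14}$$
We may minimize the right-hand side over complex $\alpha$, since it is convex and invariant under conjugation of $\alpha$. For $N\ge2d-1$, the Vandermonde system $\epsilon=0$ is almost surely solvable. Taking $\delta=0$ proves the exact fit.

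**Step 2. Localization.** Let $\delta>0$. For an integer interval $J$, define
$$F_J=(e^{\mathrm il\theta_i})_{l\in J,\,i\le N},\qquad K_J=\big(I+F_JF_J^*/(\delta d)\big)^{-1}.$$
Then
$$v^*K_Jv=\min_{\alpha\in\mathbb C^N}\big\{\|v-F_J\alpha\|_2^2+\delta d\|\alpha\|_2^2\big\}.\tag{15}$$
By (14), it suffices to bound $\mathbb E(K_{J_0})_{00}$ for $J_0=\{|l|<d\}$.

Formula (15) shows that $(K_J)_{ll}$ does not decrease when $J$ is enlarged. It is also unchanged when $J$ and $l$ are shifted together, because phases can be absorbed in $\alpha$. Let $J$ be a centered interval with an odd number $D$ of elements, where $D/d\to\rho'\in(2,\rho)$. It contains $D-2d+2$ translates of $J_0$, so
$$(D-2d+2)\,(K_{J_0})_{00}\le\operatorname{Tr}K_J.$$
Let $v_\theta=D^{-1/2}(e^{\mathrm il\theta})_{l\in J}$. The average of $v_\theta v_\theta^*$ over $\theta$ is $I/D$. Since the samples are rotation invariant, $\mathbb E\operatorname{Tr}K_J=D\,\mathbb E\,v_0^*K_Jv_0$. Using (15) again, for large $d$,
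$$\mathbb E(K_{J_0})_{00}\le C(\rho')\ \mathbb E\min_\beta\Big\{\Big\|v_0-\sum_i\beta_iv_{\theta_i}\Big\|_2^2+\delta\|\beta\|_2^2\Big\}.\tag{16}$$

**Step 3. The Poisson limit.** Put $y_i=D\theta_i/(2\pi)$, and restrict the sum in (16) to $|y_i|\le L$. These points converge in law to the restriction to $[-L,L]$ of a Poisson process $\Lambda$ of intensity $\rho/\rho'>1$. The inner products of the vectors $v_\theta$ converge uniformly to those of the functions $\chi_y(t)=e^{2\pi\mathrm iyt}$ in $L^2[-\frac12,\frac12]$.

The minimum in (16) is at most one, and for $\delta>0$ it is continuous in the Gram matrix. Let $d\to\infty$, then $\delta\to0$, and then $L\to\infty$. The left-hand side of (6) is bounded by a constant times
$$\mathbb E\operatorname{dist}\big(\chi_0,\ \overline{\operatorname{span}}\{\chi_y:y\in\Lambda\}\big)^2.$$

This closed span is almost surely the whole space, by the standard argument for completeness of exponentials. Otherwise, the Fourier transform of a nonzero function orthogonal to it is an entire function $\Phi\not\equiv0$ that vanishes on $\Lambda$ and satisfies $|\Phi(\zeta)|\le Ce^{\pi|\operatorname{Im}\zeta|}$. Let $n(r)$ count its zeros in $|\zeta|\le r$. Jensen's formula gives
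$$\int_1^R\frac{n(r)}r\,{\rm d}r\le2R+O(1).$$
The law of large numbers gives $n(r)\ge(2\rho/\rho'-o(1))r$, which is a contradiction. ∎

## Appendix C. Proof for mixture of Gaussians

The infimum over laws is invariant under invertible linear maps, so we may take $\Sigma=I$. For $f(x)=\langle x,Mx\rangle$,
$$\mathbb E\{yf\}=-\langle M,\Delta\rangle,\qquad\operatorname{Var}(f)=\langle M,\Delta\rangle^2+2\|M\|_F^2+2\operatorname{Tr}(M\Delta M\Delta).$$
By M1, $|\operatorname{Tr}(M\Delta M\Delta)|\le C^2\|M\|_F^2/d$. As in [GMMM19], optimizing the scale and offset gives risk $1-\mathbb E\{yf\}^2/\operatorname{Var}(f)$. Optimizing next over $M\in V_2(W)$ gives, uniformly in $W$,
$$R_{\mathsf{RF},N}=\frac{2}{2+\|\Delta\|_F^2-\operatorname{dist}(\Delta,V_2(W))^2}+O(1/d).$$
The squared distance lies in $[0,\|\Delta\|_F^2]$. On this interval, the derivative of the fraction with respect to it lies between $2/(2+C^2)^2$ and $1/2$. Also $\|\Delta\|_F^2\to\int t^2\nu({\rm d}t)$.

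Hence, up to $o(1)$, the excess $R_N^{\rm avg}-R_\infty$ is bounded above and below by positive constant multiples of $\inf_\mu\mathbb E\operatorname{dist}(\Delta,V_2(W))^2$. Theorem 5 follows from Corollary 1(b) with $B=\sqrt d\,\Delta$. ∎

## Appendix D. Proofs for higher degrees

**Step 1. The lower bound (7).** Fix $k\ge2$, and let $\kappa=\kappa(k)$ and $n=\lceil N/\kappa\rceil$. Add independent weights until there are $\kappa n$ of them; this can only reduce distances. Apply Lemma 1 to $T=\sum_je_j^{\otimes k}$.

The resulting bound is $\sum_{j,l}S_{jl}^\kappa$ when $k$ is even. When $k$ is odd, the identity factor forces $j=l$, and the bound is $\sum_jS_{jj}^\kappa$. Since $\kappa$ is even, in both cases
$$\mathbb E\operatorname{dist}(T,V_k(W))^2\ge\sum_jS_{jj}^\kappa\ge d\,(1-n/d)_+^\kappa,$$
where the last step is Jensen's inequality. Substituting in (9) proves (7).

**Step 2. Polynomial activations.** Here we use the Lagrange code of [YLR+19]. Let $w(t)$ be the polynomial curve of degree at most $d-1$ with $w(j)=e_j$ for $j=1,\dots,d$. Draw $t$ from any law without atoms.

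If $\sigma$ has degree $k$, then $t\mapsto\sigma(\langle w(t),x\rangle)$ has degree at most $k(d-1)$. Its values at $1,\dots,d$ are linear combinations of its values at any $k(d-1)+1$ distinct points, with coefficients independent of $x$. So the risk vanishes almost surely at this width.

If $\sigma$ is not a polynomial, then for every $\rho$ there is $k$ with $\kappa(k)>\rho$ and $\hat\sigma_k\neq0$. The bound (7) is then of order $d$. This proves (b).

**Step 3. Monomials.** For $\sigma(u)=u^k$, the bound (7) is positive when $N\le\kappa(k)(d-1)$. For even $k$, Step 2 gives the matching construction.

Let $k$ be odd and $N=(k-1)(d-1)+1$. Put $c_j=\prod_{l\le d,\,l\ne j}(j-l)^{-1}$. The divided difference $F\mapsto\sum_jc_jF(j)$ annihilates polynomials of degree less than $d-1$. Let $p_x$ be the polynomial of degree at most $d-1$ with $p_x(j)=c_j^{-1/k}x_j$. The real $k$-th root exists because $k$ is odd. Then
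$$f_*(x)=\sum_jc_j\,p_x(j)^k.$$
Thus $f_*$ is a fixed linear combination of the coefficients of $p_x^k$ in degrees $d-1,\dots,k(d-1)$.

Define $w(t)$ by $\langle w(t),x\rangle=t^{d-1}p_x(1/t)$, and expand $\langle w(t),x\rangle^k=\sum_sF_s(x)t^s$. This reverses the order of the coefficients, so $f_*=\sum_{s<N}h_sF_s$ for some constants $h_s$. Draw $t\sim\mathrm{Unif}[0,\eta]$. By Lemma 2, the risk is almost surely $O(\eta^2)$, with a deterministic constant. Letting $\eta\to0$ proves (a).

**Step 4. ReLU.** Drawing $w$ uniformly from $\{e_1,\dots,e_d\}$ gives expected risk $(1-1/d)^N\operatorname{Var}(f_*)$. This is the upper bound in (c).

For even $k\ge2$, integration by parts and Stirling's formula give
$$\hat\sigma_k^2=\frac{\mathrm{He}_{k-2}(0)^2}{2\pi\,k!}\asymp k^{-5/2}.$$
For $k\ge(1+\rho)^2$ we have $(1-\rho/k)^k\ge e^{-\rho-\rho^2/k}\ge e^{-\rho-1}$. Summing (7) over these even $k$ and applying Fatou's lemma gives the lower bound in (c). This completes the proof of Theorem 6. ∎
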